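# Two Types versus Three: Linear Policies in Scalar Distributed Potential Games with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed game, each player feeds back only her own current state. For linear dynamics, convex quadratic potentials and independent noises, affine policies are known to minimize the potential. We study correlated noises, for scalar drift-controlled states and a positive definite quadratic potential. For stationary policies and steady-state costs, we prove that some linear profile is always a Nash equilibrium against nonlinear deviations, and we derive an exact frequency-domain formula for the potential. We apply it to the mean-field example of Guo and Zhang, with a common pairwise correlation and no interaction through actions. If the players are of at most two types, the potential has a unique minimizer and it is linear, for any number of players and any correlation. With three types and correlation close to one, linear optimality can fail, although by a factor of at most two. For time-dependent policies on a finite horizon, an equilibrium with square-integrable controls always exists. However, for every nonzero correlation there are constant cost coefficients for which no equilibrium is affine.

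## 1 Introduction

A potential function reduces the search for a Nash equilibrium to a single minimization. Among closed-loop dynamic games with heterogeneous players, a principal source of potentials is the class of distributed games of Guo and Zhang [2], in which each player controls her own diffusion through a function of its current value. Their Definition 3.1 lets the states share a Brownian motion, and their Example 3.2 produces an explicit quadratic potential. This raises a question: *with linear dynamics and shared noise, is that potential minimized by linear policies? Is there a linear equilibrium at all?*

For independent noises, Plank and Zhang [15, Theorem 3.2] construct an affine minimizer on a finite horizon. They build on the distributed control theory of Jackson and Lacker [6], which works with product measures. The extension of that theory to common noise is raised as a difficulty in [6, Section 1.4]. In discrete time, Hosseinirad et al. [4] restrict feedback policies to be linear from the outset.

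Correlation changes the problem. A player's past states now say more about the other players than her current state does, yet she cannot recall them. The linearity theorems for static and partially nested teams [16, 3] therefore do not apply. Outside these classes, nonlinear policies can be better, as in Witsenhausen's example [19], its memoryless multistage variant [12], and the infinite-horizon problem in [14]. Exact linear optimality is delicate as well: its parameter range in Witsenhausen's two-stage problem was determined only recently [13].

**Our work.** Throughout, the states are scalar, the players control their drifts, and the potential is a positive definite quadratic form. The first three results concern stationary policies and steady-state costs.

- A linear Nash equilibrium exists for any number of players, any such costs and any correlation matrix (Theorem 3.2).
- The excess potential of any profile over a critical linear profile is given by an exact frequency-domain formula (Theorem 3.3). Consequently, the potential has a unique minimizer, which is linear, in every two-player game. The same holds for two populations of any size with attractive interactions within each, and for any repulsive network with separable action costs (Theorem 3.4).
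- In the mean-field example (Example 2.1), linear policies are thus optimal whenever there are at most two types of players. This fails for some games with three types and correlation close to one (Theorem 3.7). In that example the loss never exceeds a factor of two (Proposition 3.8).
- On a finite horizon, the potential has a minimizer among time-dependent policies with square-integrable controls (Theorem 4.1). For every nonzero correlation, there are two-type games in which every affine profile admits a deviation whose gain is proportional to the horizon (Theorem 4.2).

We are not aware of earlier results on global linear optimality for heterogeneous distributed games with correlated noise.

**Our approach.** A stationary scalar diffusion is reversible. The spectral theorem then shows that, jointly with its drift and its driving noise, it has the covariances of an Ornstein–Uhlenbeck process with a random rate. This settles unilateral deviations. When several players are nonlinear, their mutual covariances need not be those of any mixture of linear profiles. We control these terms by writing each unilateral loss as a weighted integral of a spectral measure.

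Spectral measures of reversible processes are classical (see, e.g., [10]). Our criterion is in the spirit of the frequency conditions of linear-quadratic control [18]. The deviation in Theorem 4.2 uses the one-bit quantization idea of [19, 12].

**Notation.** Let $I_N=\{1,\dots,N\}$ with $N\ge2$, and let $A\circ B$ denote the entrywise product of matrices. Policies that agree almost everywhere are identified. The main proofs are in Section 5, and two standard lemmas are proved in Appendix A.

## 2 Distributed Quadratic Game and Its Nash Equilibrium

Let $W^1,\dots,W^N$ be the components of a two-sided Brownian motion with unit variances and correlation matrix $C=(\rho_{ij})$, possibly singular. Player $i$ has state and running cost
$$dX^i_t=\alpha^i_t\,dt+dW^i_t,\qquad f_i(x,a)=x^\top Qx+a^\top Ra+U_i(x_{-i},a_{-i}). \tag{2.1}$$
Here $Q$ and $R$ are symmetric positive definite, and $U_i$ is a quadratic form in the other players' variables. Unequal constant positive volatilities reduce to (2.1) by rescaling.

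**Example 2.1** (Mean-field interaction; cf. [2, Example 3.2]). Let $\rho_{ij}=\rho$ for all $i\ne j$, and
$$f_i(x,a)=q_ix_i^2+(x_i-\gamma\bar x_{-i})^2+r_ia_i^2,\qquad \bar x_{-i}=\frac1{N-1}\sum_{j\ne i}x_j,$$
with $q_i\ge0$, $r_i>0$ and $|\gamma|<1$. Then $Q_{ii}=1+q_i$, $Q_{ij}=-\gamma/(N-1)$ for $i\neq j$, and $R=\operatorname{diag}(r_i)$. We call $(q_i,r_i)$ the *type* of player $i$ and put $\theta=\gamma\rho$.

Let $\pi$ be the set of locally bounded Borel functions $\phi:\mathbb R\to\mathbb R$ such that $\exp(2\int_0^x\phi)$ can be normalized to a probability density $p$ with $\int(x^2+\phi^2)p\,dx<\infty$.

**Lemma 2.1.** *Let $\phi\in\pi$ and let $W$ be a scalar two-sided Brownian motion. The solution of $dX=\phi(X)dt+dW$ started from any fixed point at time $s$ converges in probability, at each time, as $s\to-\infty$. The limit is a stationary reversible solution with marginal density $p$. Its value at time $t$ is a fixed measurable function of $(W_{t+u}-W_t)_{u\le0}$.*

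**Definition 2.1** (Stationary game $\mathcal G_\infty$). Player $i$ chooses $\phi_i\in\pi$. Her state $X^i$ is the stationary solution driven by $W^i$, her control is $\alpha^i=\phi_i(X^i)$, and her value is $V_i(\phi)=\mathbb E f_i(X_0,\alpha_0)$.

**Definition 2.2** (Finite-horizon game $\mathcal G_T$). Fix $T>0$ and $X_0=x\in\mathbb R^N$. Player $i$ chooses a Borel function $\phi_i(t,x_i)$ such that (2.1), with $\alpha^i_t=\phi_i(t,X^i_t)$, has a strong solution of *finite energy*, meaning $\mathbb E\int_0^T|\alpha^i_t|^2dt<\infty$. Her value is $V_i(\phi)=\mathbb E\int_0^Tf_i(X_t,\alpha_t)dt$.

This class contains the measurable policies of linear growth used in [2]. The next lemma shows that the values are well defined.

**Lemma 2.2.** *Finite-energy weak solutions of the scalar equation $dX=\phi(t,X)dt+dW$, $X_0=x$, are pathwise unique, and every such solution is strong.*

In either game, $\phi$ is a *$\delta$-Nash equilibrium* if no player can lower her value by more than $\delta$ through an admissible unilateral deviation. It is a *Nash equilibrium* if this holds with $\delta=0$. As in [2, Theorem 3.1], the contribution of $U_i$ does not depend on $\phi_i$. Hence
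$$\Phi(\phi)=\mathbb E[X_0^\top QX_0+\alpha_0^\top R\alpha_0],\qquad \Phi_T(\phi)=\mathbb E\int_0^T(X_t^\top QX_t+\alpha_t^\top R\alpha_t)dt$$
are potentials for $\mathcal G_\infty$ and $\mathcal G_T$, and their minimizers are Nash equilibria.

We will use Mehler's formula [7, Chapter 4]. If $F,G$ are square-integrable functionals of a scalar Brownian motion with Wiener chaos components $F_n,G_n$, then
$$\operatorname{Cov}\big(F(W^i),G(W^j)\big)=\sum_{n\ge1}\rho_{ij}^n\,\mathbb E[F_nG_n]. \tag{2.2}$$

## 3 Stationary Distributed Game

For $\lambda>0$, the policy $x\mapsto-\lambda x$ generates the state $Y^\lambda_t=\int_{-\infty}^te^{-\lambda(t-s)}dW_s$. We write $Y^{i,\lambda}$ when $W=W^i$. For $k\in(0,\infty)^N$, the linear profile $\phi^k_i(x)=-k_ix$ has potential
$$c(k):=\Phi(\phi^k)=\sum_{i,j}\rho_{ij}\frac{Q_{ij}+R_{ij}k_ik_j}{k_i+k_j}. \tag{3.1}$$

### 3.1 Existence of a Linear Equilibrium

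**Lemma 3.1** (Random gain). *Let $\phi\in\pi$ have stationary state $X$ with mean $m$. There is a probability measure $\nu$ on $(0,\infty)$, with $\int(\lambda+\lambda^{-1})d\nu<\infty$, such that the following holds. If $\Lambda\sim\nu$ is independent of $W$, then for every $\kappa>0$ the processes*
$$(X_t-m,\ \phi(X_t),\ W_t,\ Y^\kappa_t)_{t\in\mathbb R}\quad\text{and}\quad(Y^\Lambda_t,\ -\Lambda Y^\Lambda_t,\ W_t,\ Y^\kappa_t)_{t\in\mathbb R}$$
*are centered and have the same covariance function. In particular,*
$$\operatorname{Var}X_0=\int\frac{d\nu}{2\lambda},\qquad \mathbb E\,\phi(X_0)^2=\int\frac\lambda2\,d\nu,\qquad \operatorname{Cov}(X_0,Y_0^\kappa)=\int\frac{d\nu}{\lambda+\kappa}. \tag{3.2}$$

**Theorem 3.2.** *Let $k\in(0,\infty)^N$, and let $\phi_i\in\pi$ have mean $m_i$ and measure $\nu_i$ as in Lemma 3.1. Then*
$$\Phi(\phi_i,\phi^k_{-i})=Q_{ii}m_i^2+\int c(\lambda,k_{-i})\,\nu_i(d\lambda). \tag{3.3}$$
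*The function $c$ attains its minimum, and $\phi^k$ is a Nash equilibrium of $\mathcal G_\infty$ for every minimizer $k$.*

### 3.2 Frequency Representation of the Potential

Theorem 3.2 does not show that $\phi^k$ minimizes $\Phi$, because several players may become nonlinear together. To treat this case, let $k$ be a critical point of $c$. For $i\ne j$ and $\omega\in\mathbb R$, define
$$w_{ij}=\frac{4\rho_{ij}(Q_{ij}-R_{ij}k_j^2)}{(k_i+k_j)^2},\qquad h_i(\omega)=\sum_{j\ne i}w_{ij}\frac{\omega^2(k_i^2-k_j^2)}{k_j^2+\omega^2},$$
$$\Pi(\omega)=(Q+\omega^2R)\circ C+\operatorname{diag}(h_i(\omega)). \tag{3.4}$$

**Theorem 3.3.** *Let $k$ be a critical point of $c$, and let $\phi\in\pi^N$ have mean state $m\in\mathbb R^N$. There is a measure $S$ on $\mathbb R$ with values in the positive semidefinite Hermitian matrices, whose entry $S_{ii}$ is the spectral measure of $X^i-m_i-Y^{i,k_i}$, such that*
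$$\Phi(\phi)-\Phi(\phi^k)=m^\top Qm+\int_{\mathbb R}\operatorname{tr}\big(\Pi(\omega)S(d\omega)\big). \tag{3.5}$$
*If $\Pi(\omega)$ is positive definite for every $\omega$, then $\phi^k$ is the unique minimizer of $\Phi$.*

*Remark 3.1.* The first term of (3.4) is positive definite by the Schur product theorem. A pair of players contributes to the second term only if their noises are correlated and their gains differ. The next theorem places no smallness condition on either effect.

**Theorem 3.4.** *The potential $\Phi$ has a unique minimizer on $\pi^N$, and this minimizer is linear, in each of the following cases.*

1. *(Two populations.) There is a partition of $I_N$ into nonempty classes $J_1,J_2$ such that $Q$, $R$ and $C$ are invariant under permutations within each class. Moreover, $\rho_{ij}Q_{ij}\le0$ and $\rho_{ij}R_{ij}\le0$ for distinct $i,j$ in the same class.*
2. *(Repulsion.) $R$ is diagonal and $\rho_{ij}Q_{ij}\ge0$ for all $i\ne j$.*

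*In particular, the conclusion holds for every two-player game.*

**Corollary 3.5.** *In Example 2.1, $\Phi$ has a unique minimizer, which is linear, if there are at most two types or if $\theta\le0$.*

### 3.3 Games with Three Types

By (3.2), $\operatorname{Cov}(X_0,Y_0)\le2\operatorname{Var}X_0$ whenever $Y$ comes from a linear policy. No bound of this form holds when both policies are nonlinear.

**Lemma 3.6.** *For every $K>0$, there are two locally Lipschitz policies of linear growth in $\pi$ whose stationary states $X,Y$, driven by the same Brownian motion, satisfy $\operatorname{Cov}(X_0,Y_0)>K\operatorname{Var}X_0$.*

A slowly moving third player makes this excess covariance profitable.

**Theorem 3.7.** *In Example 2.1, take $N=3$, $\gamma=\frac12$, $q=(1,0,0)$ and $r=(\varepsilon,\varepsilon,\varepsilon^{-2})$. There are $\varepsilon_0>0$ and $\rho_0\in(0,1)$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\rho_0\le\rho\le1$, some profile in $\pi^3$ has strictly smaller potential than every affine profile.*

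**Proposition 3.8.** *In Example 2.1 with $\theta\ge0$ and any number of types,*
$$\min_k\Phi(\phi^k)\le\frac{2}{1+\sqrt{1-\theta}}\ \inf_{\phi\in\pi^N}\Phi(\phi).$$

*Remark 3.2.* In Theorem 3.7, the best linear profile is still a Nash equilibrium by Theorem 3.2. Formula (3.3) shows that at least two players must be nonlinear to improve on it. We do not determine whether such an improvement is possible at every positive correlation.

## 4 Finite-horizon Distributed Game

We now allow policies to depend on time, as in [2].

**Theorem 4.1.** *For every $T$, $x$ and correlation matrix $C$, the potential $\Phi_T$ attains its minimum over the policies of Definition 2.2. Hence $\mathcal G_T$ has a Nash equilibrium.*

We do not claim that the minimizer has linear growth. Call a policy *affine* if it equals $-k(t)x_i+b(t)$ with $k,b\in L^2(0,T)$.

**Theorem 4.2.** *In Example 2.1, suppose that $0<\theta\le\frac14$, and take*
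$$x=0,\qquad (q_1,r_1)=(0,\varepsilon),\qquad (q_j,r_j)=(\varepsilon^{-1},\varepsilon^{-1})\quad\text{for }j\ge2.$$
*There is $\varepsilon_0>0$, depending only on $\theta$, such that the following holds for all $0<\varepsilon\le\varepsilon_0$, $N\ge2$ and integers $T\ge1$. No profile in which $\phi_1$ is affine is a $(\theta^4T/5000)$-Nash equilibrium of $\mathcal G_T$.*

*Remark 4.1.* Any admissible $\rho\ne0$ is covered by a suitable choice of $\gamma$. All deviations in the proof have linear growth, so the theorem also holds in the policy class of [2]. These games have two types, so their stationary potential is minimized by a linear profile. Time dependence lets player 1 periodically observe her noise and then store its sign in a double well, and the gain per unit time does not vanish as $T\to\infty$.

## 5 Proofs of Main Results

### 5.1 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* The transition semigroup $(P_t)$ is strongly continuous and self-adjoint on $L^2(p)$. Let $\mathcal L$ be its generator and put $u(x)=x-m$. The state equation gives $P_tu-u=\int_0^tP_s\phi\,ds$. Thus $u\in D(\mathcal L)$, $\mathcal Lu=\phi$, and $\mathbb E\phi(X_0)=0$.

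Let $\mu$ be the spectral measure of $u$ for $-\mathcal L$. It has a finite second moment, and it has no atom at zero by ergodicity. Since $\int_0^t\phi(X_s)ds$ is $O(t)$ in $L^2$,
$$\int2\lambda\,d\mu=\lim_{t\downarrow0}\frac{2\langle u,u-P_tu\rangle}{t}=\lim_{t\downarrow0}\frac{\mathbb E(X_t-X_0)^2}{t}=1.$$
So $\nu(d\lambda)=2\lambda\,\mu(d\lambda)$ is a probability measure with the stated moments. By self-adjointness, the covariance of $(X_t-m,\phi(X_t))$ with $(X_s-m,\phi(X_s))$ is
$$\int\frac{e^{-\lambda|t-s|}}{2\lambda}\begin{pmatrix}1&-\lambda\\-\lambda&\lambda^2\end{pmatrix}\nu(d\lambda).$$
This is also the covariance function of $(Y^\Lambda,-\Lambda Y^\Lambda)$. In both models, the remaining coordinates are obtained by the same linear operations:
$$W_t=X_t-X_0-\int_0^t\phi(X_s)ds,\qquad Y^\kappa_t=\int_0^\infty\kappa e^{-\kappa s}(W_t-W_{t-s})ds.$$
These integrals converge in $L^2$, so all covariances agree. ∎

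*Proof of Theorem 3.2.* The other players' states and all controls are centered, so the mean of $X^i$ contributes exactly $Q_{ii}m_i^2$. The remaining terms that involve player $i$ are the variances of $X^i_0$ and $\alpha^i_0$ and their covariances with $Y_0^{j,k_j}$. Since $\mathbb E[Y_0^{j,k_j}\mid W^i]=\rho_{ij}Y_0^{i,k_j}$, Lemma 3.1 gives (3.3). Moreover,
$$c(k)\ge\sum_i\Big(\frac{\lambda_{\min}(Q)}{2k_i}+\frac{\lambda_{\min}(R)k_i}2\Big), \tag{5.1}$$
so $c$ has a minimizer. At a minimizer, the right side of (3.3) is at least $c(k)$. ∎

### 5.2 Proofs of Theorems 3.3 and 3.4 and Corollary 3.5

*Proof of Theorem 3.3.* Replacing each $\phi_i$ by $\phi_i(\cdot+m_i)$ centers the states and lowers $\Phi$ by $m^\top Qm$. We may therefore assume $m=0$. Put $Z^i=X^i-Y^{i,k_i}$. The noise cancels, so $Z$ is stationary and mean-square differentiable, with $\dot Z^i=\alpha^i+k_iY^{i,k_i}$. Expanding the quadratic form gives
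$$\Phi(\phi)-c(k)=\sum_i\big[\Phi(\phi_i,\phi^k_{-i})-c(k)\big]+\sum_{i\ne j}\mathbb E\big[Q_{ij}Z^i_0Z^j_0+R_{ij}\dot Z^i_0\dot Z^j_0\big]. \tag{5.2}$$

*Off-diagonal terms.* Evaluate all the functionals defining $Z^1,\dots,Z^N$ on one scalar Brownian motion. Their $n$th chaos components form a stationary vector process. Let $S^{(n)}$ be its spectral measure and set
$$S_{ij}=\sum_{n\ge1}\rho_{ij}^{\,n-1}S^{(n)}_{ij},\qquad\text{with }0^0=1.$$
The Schur product theorem shows that $S$ is positive semidefinite. By (2.2), the cross-spectral measure of $Z^i$ and $Z^j$ is $\rho_{ij}S_{ij}$. In particular, $\int(1+\omega^2)\operatorname{tr}S(d\omega)<\infty$, and the second sum in (5.2) equals $\sum_{i\ne j}\int\Pi_{ij}\,dS_{ij}$.

*Diagonal terms.* Up to a term independent of $\lambda$,
$$c(\lambda,k_{-i})=\frac{R_{ii}\lambda}2+\frac{Q_{ii}}{2\lambda}+\sum_{j\ne i}\frac{w_{ij}(k_i+k_j)^2}{2(\lambda+k_j)}.$$
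Criticality of $k$ therefore reads
$$R_{ii}=\frac{Q_{ii}}{k_i^2}+\sum_{j\ne i}w_{ij}. \tag{5.3}$$
Subtracting the horizontal tangent at $\lambda=k_i$ yields
$$c(\lambda,k_{-i})-c(k)=(\lambda-k_i)^2\Big[\frac{Q_{ii}}{2k_i^2\lambda}+\sum_{j\ne i}\frac{w_{ij}}{2(\lambda+k_j)}\Big]. \tag{5.4}$$
Substituting (5.3) into (3.4) gives
$$\Pi_{ii}(\omega)=(k_i^2+\omega^2)\Big[\frac{Q_{ii}}{k_i^2}+\sum_{j\ne i}\frac{w_{ij}\,\omega^2}{k_j^2+\omega^2}\Big]. \tag{5.5}$$
The process $Y^\lambda-Y^{k_i}$ has spectral density
$$s_\lambda(\omega)=\frac{(\lambda-k_i)^2}{2\pi(\lambda^2+\omega^2)(k_i^2+\omega^2)}.$$
We have the elementary integrals
$$\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{\lambda^2+\omega^2}=\frac1{2\lambda},\qquad \frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,d\omega}{(\lambda^2+\omega^2)(\kappa^2+\omega^2)}=\frac1{2(\lambda+\kappa)}.$$
Together with (5.4) and (5.5), they give $c(\lambda,k_{-i})-c(k)=\int\Pi_{ii}s_\lambda\,d\omega$.

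By Lemma 3.1, $S_{ii}$ has density $\int s_\lambda\,\nu_i(d\lambda)$. Since $\Pi_{ii}(\omega)=O(1+\omega^2)$, Fubini's theorem and (3.3) give
$$\Phi(\phi_i,\phi^k_{-i})-c(k)=\int\Pi_{ii}\,dS_{ii}.$$
This proves (3.5).

If $\Pi$ is everywhere positive definite, the right side of (3.5) is nonnegative, and it vanishes only if $m=0$ and $S=0$. In that case $Z=\dot Z=0$, so $\phi_i(X^i)=-k_iX^i$. As $X^i_0$ has a positive density, $\phi=\phi^k$. ∎

*Proof of Theorem 3.4.* *Step 1: two players.* Let $N=2$ and let $k$ be any critical point. For $\{i,j\}=\{1,2\}$, (5.3) and (5.5) give
$$\Pi_{ii}(\omega)=\frac{k_i^2+\omega^2}{k_j^2+\omega^2}\Big(Q_{ii}\frac{k_j^2}{k_i^2}+R_{ii}\omega^2\Big)>0.$$
The two prefactors are reciprocal. By the Cauchy–Schwarz inequality and the positive definiteness of $Q$ and $R$,
$$\Pi_{11}\Pi_{22}\ge\big(\sqrt{Q_{11}Q_{22}}+\omega^2\sqrt{R_{11}R_{22}}\big)^2>(Q_{12}+\omega^2R_{12})^2\ge\Pi_{12}^2 .$$
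Hence $\Pi(\omega)$ is positive definite.

*Step 2: two populations.* By (5.1), $c$ has a minimizer $k$ among gains that are constant on each class. At this point the partial derivatives of $c$ within a class are equal and sum to zero. Thus $k$ is a critical point of $c$.

Let $\hat Q,\hat R,\hat\Pi$ be the $2\times2$ matrices obtained by summing the entries of $Q\circ C$, $R\circ C$ and $\Pi$ over the blocks $J_a\times J_b$. The first two are positive definite. On gains that are constant on classes, $c$ is the function (3.1) of the two-player game with matrices $\hat Q,\hat R$ and correlation one. Pairs within a class contribute nothing to $h_i$, so $\hat\Pi$ is the matrix (3.4) of that game. By Step 1, $\Pi$ is positive definite on the space of vectors that are constant on classes. This space is invariant under $\Pi$ by symmetry.

Its orthogonal complement is spanned by vectors that are supported in a single class $J_a$ and have sum zero. On such vectors $\Pi$ acts as the scalar $\Pi_{ii}-\Pi_{ij}$, where $i\ne j$ lie in $J_a$. The sign assumptions give $\Pi_{ij}\le0$, so
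$$\Pi_{ii}-\Pi_{ij}\ge\Pi_{ii}+(|J_a|-1)\Pi_{ij}=\hat\Pi_{aa}/|J_a|>0.$$
Thus $\Pi$ is positive definite, and Theorem 3.3 applies.

*Step 3: repulsion.* Let $k$ minimize $c$. All $w_{ij}$ are nonnegative, so (5.5) gives $\Pi_{ii}\ge Q_{ii}$. The off-diagonal entries of $\Pi$ are those of $Q\circ C$. Hence $\Pi\succeq Q\circ C\succ0$, and Theorem 3.3 applies again. ∎

*Proof of Corollary 3.5.* Here $R$ is diagonal and $\rho_{ij}Q_{ij}=-\theta/(N-1)$ for $i\ne j$. If $\theta\le0$, use case 2 of Theorem 3.4. Otherwise use case 1, partitioning the players by type, or arbitrarily if there is only one type. ∎

### 5.3 Proofs of Lemma 3.6, Theorem 3.7 and Proposition 3.8

*Proof of Lemma 3.6.* Both states will stay in a narrow well most of the time. During a rare excursion of $X$, an additional drift carries $Y$ much further.

For $n\ge3$, let $p$ be the probability density proportional to
$$ne^{-n^2x^2}+n^{-1}(x^+)^3e^{-x},$$
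and put $\psi=p'/(2p)$. This policy is $C^1$, has linear growth and lies in $\pi$. For $x\ge1$, it is a convex combination of $-n^2x$ and $(3/x-1)/2$, and the first weight is at most $n^2x^{-3}e^{x-n^2x^2}$. Hence
$$\psi\ge-\tfrac12-n^4e^{1-n^2}\ge-1\qquad\text{on }[1,\infty).$$

Fix $M\ge4$. Choose a Lipschitz function $b$, supported in $[1,M+1]$, with $0\le b\le M+1$ and $b=M+1$ on $[2,M]$. The invariant density of $\psi+b$ is at most $e^{2M(M+1)}p$, so $\psi+b\in\pi$. Let $X$ and $Y$ be the stationary states of $\psi$ and $\psi+b$. Pathwise comparison and Lemma 2.1 give $X\le Y$.

Direct integration gives, with absolute constants $K_0,c_0>0$,
$$\mathbb E|X_0|\le\frac{K_0}n,\qquad\mathbb EX_0^2\le\frac{K_0}n,\qquad\mathbb E(X_0^-)^2\le\frac{K_0}{n^2},\qquad\mathbb P(X_0\ge4)\ge\frac{c_0}n.$$
Likewise, $\mathbb E|Y_0|$ and $\mathbb EY_0^2$ are $O_M(1/n)$.

Let $A=\{X_0\ge4,\ \sup_{0\le t\le1}|W_t|\le\frac12\}$. By independence, $\mathbb P(A)\ge c_1/n$ for an absolute $c_1>0$. On $A$, the bound $\psi\ge-1$ gives $Y_t\ge X_t\ge2$ for $t\in[0,1]$. The drift of $Y$ is at least $M$ on $[2,M]$, so $Y_t\ge M$ for some $t\in[0,1]$. Afterwards its drift is at least $-1$ and the noise increment is at least $-1$. Thus $Y_1\ge M-2$ on $A$.

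Since $X\le Y$, we have $X_1Y_1\ge2(M-2)\mathbf 1_A-X_1^-|Y_1|$. By the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(X_1,Y_1)\ge\frac{2c_1(M-2)}n-O_M(n^{-3/2}).$$
As $\operatorname{Var}X_1\le K_0/n$, it suffices to take $M$ large and then $n$ large. ∎

*Proof of Theorem 3.7.* Write $v_i=\operatorname{Var}X^i_0$, $\Gamma_{ij}=\operatorname{Cov}(X^i_0,X^j_0)$ and $e_i=\mathbb E|\alpha^i_0|^2$. Then
$$\Phi=m^\top Qm+2v_1+v_2-\tfrac12(\Gamma_{12}+\Gamma_{13}+\Gamma_{23})+\varepsilon(e_1+e_2)+v_3+\varepsilon^{-2}e_3 .$$
For an affine profile with gains $k_i$, we have $\Gamma_{ij}=\rho/(k_i+k_j)\le2\min(v_i,v_j)$. Therefore
$$\Phi\ge v_3+\varepsilon^{-2}e_3=\frac1{2k_3}+\frac{k_3}{2\varepsilon^2}\ge\frac1\varepsilon .$$

Now give players 1 and 2 the policies of Lemma 3.6 with $K=2$, translated so that their states are centered. Give player 3 the gain $\varepsilon$, so that $v_3+\varepsilon^{-2}e_3=1/\varepsilon$. By (3.2), $\Gamma_{i3}=\rho\int(\lambda+\varepsilon)^{-1}d\nu_i$ for $i=1,2$. This tends to $2v_i$ as $(\varepsilon,\rho)\to(0,1)$. By (2.2), $\Gamma_{12}$ is continuous in $\rho$. Hence, with $X,Y$ as in the lemma,
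$$\Phi-\frac1\varepsilon\longrightarrow\operatorname{Var}X_0-\tfrac12\operatorname{Cov}(X_0,Y_0)<0.\qquad∎$$

*Proof of Proposition 3.8.* It suffices to consider centered profiles $\phi$. Keep the preceding notation and put $k_i=1/(2v_i)$. The profile $\phi^k$ has the same variances as $\phi$. By (3.2) and Jensen's inequality, $e_i\ge k_i/2$, so its control costs are no larger.

The state part of $\Phi$ is
$$\sum_iq_iv_i+\frac1{N-1}\sum_{i<j}(v_i+v_j-2\gamma\Gamma_{ij}).$$
Fix a pair and put $g=2\sqrt{v_iv_j}/(v_i+v_j)$. By (2.2), $|\Gamma_{ij}|\le|\rho|\sqrt{v_iv_j}$, so the summand is at least $(v_i+v_j)(1-\theta g)$ under $\phi$. Under $\phi^k$ it equals $(v_i+v_j)(1-\theta g^2)$. Finally, $K=2/(1+\sqrt{1-\theta})$ satisfies $K\ge1$ and
$$K(1-\theta g)-(1-\theta g^2)=\theta(g-K/2)^2\ge0.\qquad∎$$

### 5.4 Proof of Theorem 4.1

Take a minimizing sequence $\phi^n$, with states $X^n$ and controls $\alpha^n$. The energies are bounded because $R\succ0$. Hence the laws of $(X^n,W)$ are tight on $C([0,T];\mathbb R^{2N})$. Pass to a subsequence converging in law to $(X,W)$.

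In the limit, $W$ is a Brownian motion in the filtration of $(X,W)$. The functional $\int\dot y^\top R\dot y\,dt$, set to $+\infty$ outside $H^1$, is lower semicontinuous for uniform convergence. Thus $X=x+\int_0^\cdot\alpha\,dt+W$ for some $\alpha$, and
$$\mathbb E\int_0^T(X^\top QX+\alpha^\top R\alpha)dt\le\inf\Phi_T. \tag{5.6}$$
It remains to show that $\alpha^i_t$ is a function of $(t,X^i_t)$. Fix $i$ and omit it from the notation.

We use the following entropy bound [11, Proposition 1]: the law of a Brownian motion with adapted drift $\alpha$ has relative entropy at most $\frac12\mathbb E\int|\alpha|^2dt$ with respect to Wiener measure. In particular, $X^n_t$ has a density $p^n_t$ for $t>0$.

Fix $s<T$ and a continuous $[0,1]$-valued functional of all the paths up to time $s$. Denote its values along the sequence and in the limit by $H^n$ and $H$. For $t>s$, let $g^n_t$ be the density of $\mathbb E[H^n;X^n_t\in\cdot\,]$. Let $G_h$ be the centered Gaussian density of variance $h$. Conditioning at time $t-h>s$ and applying the entropy bound and Pinsker's inequality gives
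$$\|g^n_t-g^n_{t-h}*G_h\|_{L^1}\le\Big(\mathbb E\int_{t-h}^t|\alpha^n_u|^2du\Big)^{1/2}.$$
The integral of the right side over $t$ is $O(\sqrt h)$, uniformly in $n$. For fixed $t$ and $h$, the functions $g^n_{t-h}*G_h$ converge in $L^1$, by weak convergence and Scheffé's lemma. So $(g^n)$ is Cauchy in $L^1((s,T)\times\mathbb R)$. Its limit $g$ is the density of $\mathbb E[H;X_t\in\cdot\,]$. In the same way, $p^n\to p$ in $L^1((0,T)\times\mathbb R)$, where $p_t$ is the density of $X_t$.

The functions $\phi^n\sqrt{p^n}$ are bounded in $L^2$. Along a subsequence that does not depend on $s$ or $H$, they converge weakly to some $\zeta$. Set $\phi=\zeta/\sqrt p$ on $\{p>0\}$ and $\phi=0$ elsewhere. Since $0\le g^n\le p^n$, generalized dominated convergence gives $g^n/\sqrt{p^n}\to g/\sqrt p$ in $L^2$, with $0/0=0$. Therefore
$$\mathbb E\Big[H^n\!\int_s^t\alpha^n_u\,du\Big]=\int_s^t\!\!\int\phi^n\sqrt{p^n}\,\frac{g^n}{\sqrt{p^n}}\,dy\,du\longrightarrow\mathbb E\Big[H\!\int_s^t\phi(u,X_u)du\Big].$$
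The left side also converges to $\mathbb E[H\int_s^t\alpha_u\,du]$, by uniform integrability. Hence $\int_0^\cdot(\alpha_u-\phi(u,X_u))du$ is a continuous martingale of finite variation, and so it vanishes.

By Lemma 2.2, each resulting $\phi_i$ is admissible and $X^i$ is its strong solution. Now (5.6) shows that this profile minimizes $\Phi_T$. ∎

### 5.5 Proof of Theorem 4.2

Write $\langle X,Y\rangle=T^{-1}\mathbb E\int_0^TX_tY_t\,dt$, with norm $\|\cdot\|$. Let $Y^j$ solve
$$dY^j_t=-\tanh(T-t)\,Y^j_t\,dt+dW^j_t,\qquad Y^j_0=0.$$
This is the optimal state for the scalar regulator cost $\|X\|^2+\|\alpha\|^2$, whose minimum is at most $1$. Thus $\|Y^j\|\le1$. Expanding this quadratic cost at its minimizer shows that any control of player $j$ exceeds the minimum by at least $\|X^j-Y^j\|^2$. Put $\tau=\theta^2/25$ and
$$J(X)=\|X\|^2-2\theta\langle X,Y^1\rangle .$$

*Step 1: affine policies of player 1 have $J\ge0$.* Let $X$ be generated by $-k(t)x_1+b(t)$. Put $v=\operatorname{Var}X_t$ and $\Gamma=\operatorname{Cov}(X_t,Y^1_t)$. Both are positive for $t>0$, and
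$$v'=1-2kv,\qquad\Gamma'=1-(k+\tanh(T-t))\Gamma .$$
Let $\beta=\Gamma/v$ and $z=\Gamma^2/v$. Then $0\le z\le t$ and $z'=\beta(2-\beta)-2\tanh(T-t)z$. Since $(2-\beta)(1-\beta^3/8)\ge0$,
$$\Big(\frac{z^2}{16}\Big)'\le\frac{v\beta^3(2-\beta)}8\le v(2-\beta)=2v-\Gamma .$$
Integration gives $\int_0^T(2v-\Gamma)dt\ge0$. As $\theta\le\frac14$, we obtain $J(X)\ge T^{-1}\int_0^T(v-\Gamma/2)dt\ge0$.

*Step 2: a nonlinear policy has $J\le-\tau^2/4$.* Define a policy $\psi_n$ of period one in time, and a process $\xi$, as follows. For an integer $\ell\ge0$ and $s\in[0,1)$, put $B_s=W^1_{\ell+s}-W^1_\ell$ and
$$\big(\psi_n(\ell+s,y),\ \xi_{\ell+s}\big)=\begin{cases}(0,\ B_s),&0\le s<\tau,\\ \big(-n(y-2\tau\operatorname{sgn}y),\ 2\tau\operatorname{sgn}B_\tau\big),&\tau\le s<\frac12,\\ (-ny,\ 0),&\frac12\le s<1.\end{cases}$$
In the first phase, $\mathbb E[\xi Y^1]\ge0$. In the second, Gaussian regression gives
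$$\mathbb E[\operatorname{sgn}(B_\tau)Y^1_{\ell+s}]\ge e^{-1/2}\sqrt{2\tau/\pi}\ge\tfrac25\sqrt\tau .$$
Since $\theta\sqrt\tau=5\tau$, it follows that
$$J(\xi)\le\tfrac12\tau^2+(\tfrac12-\tau)(4\tau^2-8\tau^2)\le-\tfrac12\tau^2 .$$

We show that the state $X^{(n)}$ of $\psi_n$ satisfies $\|X^{(n)}-\xi\|\to0$ uniformly in $T$. Fix a period and put
$$y_\ell=X^{(n)}_\ell,\qquad O_s=\int_\tau^se^{-n(s-u)}dB_u,\qquad o_n=\sup_{\tau\le s\le1}|O_s|.$$
Integration by parts shows that $o_n\le2\sup_{s\le1}|B_s|$ and that $o_n\to0$ almost surely, hence in $L^2$. For $s\in[\tau,1]$,
$$X^{(n)}_{\ell+s}=e^{-n(s-\tau)}(y_\ell+B_\tau)+2\tau\int_\tau^{s\wedge\frac12}ne^{-n(s-u)}\operatorname{sgn}(X^{(n)}_{\ell+u})\,du+O_s. \tag{5.7}$$
In particular, $|y_{\ell+1}|\le e^{-n/2}(|y_\ell|+|B_\tau|+2\tau)+o_n$. As $y_0=0$, this gives $\sup_\ell\mathbb Ey_\ell^2\to0$.

Let $A=\{|y_\ell|+o_n<\min(|B_\tau|,2\tau)\}$. Then $\mathbb P(A)\to1$ uniformly in $\ell$. On $A$, (5.7) shows that the state keeps the sign of $B_\tau$ throughout the second phase. Indeed, until it reaches zero, it differs by at most $o_n$ from a convex combination of $y_\ell+B_\tau$ and $2\tau\operatorname{sgn}B_\tau$. Using (5.7) again, there is an absolute constant $K$ such that
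$$\int_\ell^{\ell+1}|X^{(n)}_t-\xi_t|^2dt\le K\Big(y_\ell^2+o_n^2+\frac{1+B_\tau^2}n+\mathbf 1_{A^c}\Big).$$
This proves the convergence.

Fix $n$, depending only on $\theta$, such that $J(X^{(n)})\le-\tau^2/4$ for every integer $T\ge1$. The norms of $X^{(n)}$ and of its control are bounded in terms of $\theta$ alone.

*Step 3: the other players stay close to $Y^j$.* Suppose that $\phi$ is a $(\tau^2T/8)$-Nash equilibrium and $\varepsilon\le\frac1{16}$. Put $d=\max_{j\ge2}\|X^j-Y^j\|$. Comparing player 1's policy with $y\mapsto-y$ gives
$$\|X^1-\gamma\bar X_{-1}\|^2\le(2+d)^2+2,$$
and hence $\|X^1\|\le4+2d$. Comparing player $j$'s policy with the regulator policy gives
$$\varepsilon^{-1}\|X^j-Y^j\|^2\le\|Y^j-\gamma\bar X_{-j}\|^2+1\le(6+2d)^2 .$$
Therefore $d\le12\sqrt\varepsilon$ and $\|X^1\|\le10$.

*Step 4: conclusion.* For $j\ge2$ we have $\mathbb E[Y^j_t\mid W^1]=\rho Y^1_t$. So if player 1 uses a policy with state $X$ and control $\alpha$ against $\phi_{-1}$, her value satisfies
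$$\Big|T^{-1}V_1-J(X)-\varepsilon\|\alpha\|^2-\gamma^2\|\bar X_{-1}\|^2\Big|\le2d\,\|X\| .$$
If $\phi_1$ were affine, Steps 1–3 would show that switching to $\psi_n$ lowers $T^{-1}V_1$ by at least $\tau^2/4-K_\theta\sqrt\varepsilon$, where $K_\theta$ depends only on $\theta$. For small $\varepsilon$ this exceeds $\tau^2/8=\theta^4/5000$, a contradiction. ∎

## References

[1] I. Chueshov and M. Scheutzow. On the structure of attractors and invariant measures for a class of monotone random systems. *Dyn. Syst.* 19, 2004.

[2] X. Guo and Y. Zhang. Towards an analytical framework for dynamic potential games. arXiv:2310.02259.

[3] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Automat. Control* 17, 1972.

[4] S. Hosseinirad, G. Salizzoni, A. Alian Porzani and M. Kamgarpour. On linear quadratic potential games. arXiv:2305.13476.

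[5] K. Itô and H. P. McKean. *Diffusion Processes and Their Sample Paths*. Springer, 1965.

[6] J. Jackson and D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.

[7] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[8] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[9] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[10] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

[11] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49, 2013.

[12] G. M. Lipsa and N. C. Martins. Optimal memoryless control in Gaussian noise: a simple counterexample. *Automatica* 47, 2011.

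[13] Y. Lu and T. Li. Linear optimality in the Witsenhausen's counterexample. arXiv:2610.25853.

[14] S. Y. Park and A. Sahai. An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics. arXiv:1308.5044.

[15] P. Plank and Y. Zhang. Learning distributed equilibria in linear-quadratic stochastic differential games: an α-potential approach. arXiv:2602.16555.

[16] R. Radner. Team decision problems. *Ann. Math. Statist.* 33, 1962.

[17] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[18] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control* 16, 1971.

[19] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control* 6, 1968.

[20] A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR Sb.* 22, 1974.

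## Appendix A. Proofs of Technical Lemmas

*Proof of Lemma 2.1.* We use the standard synchronization argument for order-preserving systems (cf. [1]). By [20] and localization, the equation has a pathwise unique strong solution up to explosion. Its scale density is proportional to $1/p$, which is not integrable at either infinity, and its speed measure is finite. The diffusion is therefore nonexplosive and reversible with respect to $p$, and its law converges to $p$ from every starting point; see [5] and [8, Chapter 23].

Take a stationary version $(X_t)_{t\in\mathbb R}$ and define $W$ through the equation. Let $X^{s,x}$ be the solution started from $x$ at time $s$. By pathwise uniqueness, $X$ and $X^{s,x}$ do not cross. With $g=\arctan$, it follows that
$$\mathbb E|g(X_t)-g(X^{s,x}_t)|=\int|P_{t-s}g(y)-P_{t-s}g(x)|\,p(y)\,dy\longrightarrow0\qquad\text{as }s\to-\infty.$$
So $X_t^{s,x}\to X_t$ in probability. Since the equation is time-homogeneous, the limit is the same function of the past increments of $W$ for every $t$. ∎

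*Proof of Lemma 2.2.* We follow the classical argument in [17, Section IX.3]. By [9, Proposition 5.3.10], all weak solutions with $\int_0^T\phi(t,X_t)^2dt<\infty$ almost surely have the same law.

Let $X,X'$ be finite-energy solutions driven by the same Brownian motion. Their difference is absolutely continuous, so
$$(X_t-X'_t)^+=\int_0^t\mathbf 1_{\{X_s>X'_s\}}\big(\phi(s,X_s)-\phi(s,X'_s)\big)ds .$$
Thus $X\vee X'$ is another finite-energy solution. It has the same law as $X$ and $X'$, so all three coincide.

Finally, given a finite-energy weak solution, apply this uniqueness to two copies that are conditionally independent given $W$, as in the Yamada–Watanabe construction [9, Section 5.3.D]. Both copies have finite energy, so they coincide and the solution is strong. ∎
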